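# Anytime Calibration: How Far Ahead a Short Run Can See the Cosine Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A horizon-free learning-rate schedule still has hyperparameters, which are chosen early and then frozen. We ask how long such a choice can remain correct. For Gaussian linear regression with capacity exponent $a$ and source exponent $b>a$, we show that $N$ calibration samples suffice up to horizon $N^{\beta^\star}$ and no further, where

$$\beta^\star=\min\Big\{b,\ \frac{2b}{2b-1}\Big\}.$$

Below this exponent, one can tune cosine decay and forecast the gap between an anytime schedule and the cosine envelope, with error negligible relative to the excess risk. Above it, every rule for choosing step sizes and averaging weights can lose an arbitrarily large factor. The exponent is not monotone in $b$ and never exceeds $3/2$. When $a+1/2\le b\le 2a$, it is attained by merging the checkpoints of a single $1/t^\gamma$ run, with no sweep and no fitted scaling law.

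## 1 Introduction

Meterez et al. (2026) measure an anytime schedule against the *cosine envelope*, the loss of cosine decay tuned separately for each horizon. In power-law regression with $a<b\le 2a$, they prove that steps $\eta/t^{\gamma^\star}$ with $\gamma^\star=1-a/b$ and tail averaging attain the optimal rate up to logarithms. For language models, they select hyperparameters at $4\times$ Chinchilla and keep them up to $32\times$. They describe this calibration point as a heuristic and suggest fitting scaling laws to locate it.

We ask a question that comes before the choice of method. *After $N$ samples, up to which horizon can any procedure make the choices that hindsight would make?*

Source and capacity conditions fix a power law only up to constants, and these constants may vary from one scale to the next. A calibration procedure therefore has to measure the part of the problem that will matter later. We show that this is possible long before that part can be learned.

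**Contributions.** Theorem 1 and Corollary 1 show that $N$ samples determine the tuned cosine schedule, and the gap of other schedules to it, simultaneously at all horizons from $N$ to $N^\beta$ for any $\beta<\beta^\star$. Theorem 2 is a matching lower bound against all schedules and all averaging weights. Together they show that tuning for horizon $M$ takes

$$M^{\max\{1/b,\;1-1/(2b)\}+o(1)}$$

samples. Theorem 3 obtains forecasts from the checkpoints of one anytime run. Section 4 describes the procedures, and Appendix A contains the proofs.

## 2 Related Work

**Loss prediction across schedules.** Tissue et al. (2024), Luo et al. (2025) and Wang et al. (2026) fit parametric laws to loss curves and use them to predict other schedules. Hägele et al. (2024) reduce the cost of multi-horizon studies with cooldowns and averaging. Paquette et al. (2024) and Li et al. (2026) describe the risk of SGD through a noiseless loss curve and a forgetting kernel. We use that description and estimate both functions nonparametrically.

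**Hyperparameter transfer.** Bjorck et al. (2024) extrapolate the tuned learning rate empirically. Wen et al. (2026) identify the limit of the rescaled loss, and of its minimizer, in a power-law model. Under the two-sided conditions of Meterez et al., no such limit need exist.

**Estimating what has not been learned.** Signal energy can be measured with fewer samples than are needed to learn the signal (Ingster and Suslina, 2003; Verzelen and Villers, 2010; Dicker, 2014). Kong and Valiant (2018), the closest work to ours, estimate the loss of the best linear predictor under unknown covariance to a given additive accuracy. We need relative accuracy for a vanishing excess risk, uniformly over schedules. Our lower bounds adapt the random-sign and moment-matching constructions of this literature. Hall and Marron (1987) bound the noise inherent in tuning a bandwidth at the current sample size. The preprint arXiv:2612.50236 quantifies the instability of continuing a ridge bias curve.

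| Information used | Forecast exponent | Reference |
|---|---|---|
| A near-optimal configuration at horizon $N$ | $1$ | Remark in A.2 |
| Merged checkpoints of one anytime run, $b\le 2a$ | at least $\min\{b/a,\ 2b/(2b-1)\}$ | Theorem 3 |
| $N$ samples, used in any way | exactly $\min\{b,\ 2b/(2b-1)\}$ | Theorems 1 and 2 |

*Table 1: The forecast exponent is the supremum of those $\beta$ for which calibration at $N$ can tune for horizon $N^\beta$.*

## 3 Theoretical Analysis

**Setup and notation.** Samples are i.i.d., with $x\sim\mathcal N(0,H)$, $y=\langle x,w^\star\rangle+\epsilon$ and independent $\epsilon\sim\mathcal N(0,\sigma^2)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $H$, and let $\theta=H^{1/2}w^\star$. The eigenbasis is unknown. The class $\mathcal P(a,b,\Gamma)$ consists of the instances with

$$\sigma^2,\qquad j^a\lambda_j,\qquad j^{b-1}\sum_{i\ge j}\theta_i^2\quad\in[1/\Gamma,\Gamma]\qquad\text{for all }j.$$

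This includes the usual conditions $\lambda_j\asymp j^{-a}$ and $\theta_j^2\asymp j^{-b}$. Throughout, $1<a<b$ and $a<3$. The last condition makes cosine decay rate-optimal (Li et al., 2026).

A *recipe* $\pi$ of horizon $M$ consists of steps $\eta_1,\dots,\eta_M$ and weights $q_0,\dots,q_M$ summing to one. On a fresh stream it runs

$$w_0=0,\qquad w_t=w_{t-1}+\eta_tr_tx_t,\qquad r_t=y_t-\langle x_t,w_{t-1}\rangle .$$

Its excess risk is $\mathcal E(\pi)=\mathbb E\|\sum_tq_tw_t-w^\star\|_H^2$. Write $T_t=\sum_{s\le t}\eta_s$ and $T=T_M$.

Steps are *stable* if they lie in $[0,c_0/\operatorname{Tr}H]$, where $c_0\le1/2$ is the absolute constant of Lemma 1. A *cosine recipe* has $\eta_t=p\cos^2(\pi t/2M)$ and $q_M=1$. The envelope $\operatorname{Env}(M)$ is its smallest excess risk over stable peaks $p$.

Let $\tau_0=e^{\sqrt{\log N}}$ and fix a sequence $\varepsilon_N\to0$ with $\varepsilon_N\ge1/\log N$. A recipe with stable steps and $T\ge\tau_0$ is *regular* if:

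1. $q$ is nonnegative and supported on $\{t:T_t\ge T/2\}$;
2. $\eta_t\le\varepsilon_N$ whenever $T_t>\log T$;
3. $\sum_{T_s\le2\log T}\eta_s^2\le\varepsilon_N\sum_{T_s\le T/2}\eta_s^2$.

For large $N$, this covers cosine, linear and warmup-stable-decay schedules with $T\ge\tau_0$ and peak at most $\varepsilon_N$. For slowly decaying $\varepsilon_N$, it also covers $\eta/t^\gamma$ with $0<\gamma\le1/2$, averaged over the last half of a horizon $M\ge N$.

Our forecasts use held-out samples. Let $Z$ be their mean squared label noise. A forecast $\widehat L$ is *accurate* on a set of recipes if

$$\sup_\pi\frac{|\widehat L(\pi)-Z-\mathcal E(\pi)|}{\mathcal E(\pi)}\longrightarrow0$$

in probability, uniformly over $\mathcal P(a,b,\Gamma)$. The offset $Z$ cancels whenever two recipes are compared.

### 3.1 Main results

**Theorem 1.** From $N$ samples, without knowing $a$, $b$ or $\Gamma$, one can compute a forecast $\widehat L$ and a number $U$ with the following properties. With probability tending to one, $U=N^{a-o(1)}$. For every $\beta<2b/(2b-1)$, the forecast is accurate on all regular recipes with $M\le N^\beta$ and $T\le U$.

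**Corollary 1.** Let $1\le\beta<\beta^\star$. Let $\widehat\pi_M$ minimize $\widehat L$ over cosine recipes of horizon $M$ with $p\le1/\log N$ and $\tau_0\le T\le U$. Then, in probability and simultaneously for all $N\le M\le N^\beta$,

$$\mathcal E(\widehat\pi_M)=(1+o(1))\operatorname{Env}(M).$$

Moreover, every regular recipe $\pi$ of horizon $M$ with $T\le U$ satisfies

$$\widehat L(\pi)-\widehat L(\widehat\pi_M)=\mathcal E(\pi)-\operatorname{Env}(M)+o(\mathcal E(\pi)).$$

For $b\le2a$, the second statement applies to the anytime schedule $\eta/t^{\gamma^\star}$. Its entire gap curve up to $N^\beta$ is thus available at time $N$. The next result shows that the exponent cannot be improved.

**Theorem 2.** Let $\beta>\beta^\star$ and $M=\lceil N^\beta\rceil$. There are $c,\Gamma_0>0$, depending only on $a,b,\beta$, such that the following holds for $\Gamma_0\le\Gamma\le N^c$. Every rule that maps $N$ samples to a recipe $\widehat\pi$ of horizon $M$ satisfies

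$$\sup_{\mathcal P(a,b,\Gamma)}\ \mathbb P\big(\mathcal E(\widehat\pi)\ge\Gamma^c\operatorname{Env}(M)\big)\ge\tfrac12-o(1).$$

The rule may be randomized, may know $a,b,\Gamma$, and may choose arbitrary real steps and signed weights.

**The two limits.** At horizon $M$, a tuned run learns $k=M^{1/b}$ directions and has excess risk of order $k/M$. With $N$ samples, the signal energy in these directions can be measured to accuracy $\sqrt k/N$. Requiring $\sqrt k/N\ll k/M$ gives the exponent $2b/(2b-1)$.

One must also know how many directions at that scale collect noise. Eigenvalues with index polynomially larger than $N$ can be hidden, and requiring $k\lesssim N$ gives the exponent $b$. The two limits cross at $b=3/2$.

**A single anytime run.** The procedure of Theorem 1 passes over its data repeatedly. The following one needs a single pass.

**Theorem 3.** Let $b\le2a$ and

$$\max\Big\{0,\ 1-\frac{a}{b-1/2}\Big\}<\gamma<\gamma^\star .$$

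Run SGD for $N$ steps with $\eta_t=\eta/t^\gamma$, for a fixed stable $\eta>0$. From its training losses $r_t^2$ and $O(N\log^2N)$ evaluations of merged checkpoints on $N$ held-out samples, one can compute a forecast that is accurate on all regular recipes with

$$T\le U:=\tfrac15\sum_{t\le N}\eta/t^\gamma .$$

With this forecast, Corollary 1 holds for every $\beta<(1-\gamma)b/a$.

As $\gamma$ decreases to its lower limit, this exponent tends to $\min\{b/a,\ 2b/(2b-1)\}$. That equals $\beta^\star$ when $b\ge a+1/2$. In this range, no sweep on the same data has a larger forecast exponent than the single run.

## 4 Calibration Procedures

Define the noiseless loss curve and the forgetting kernel by

$$S(u)=\sum_j\theta_j^2e^{-\lambda_ju},\qquad K(v)=\sum_j\lambda_j^2e^{-\lambda_jv}.$$

Lemma 3 shows that a regular recipe has excess risk $(1+o(1))\mathcal F$, where

$$\mathcal F=\sum_{t,t'}q_tq_{t'}\Big[S(T_t+T_{t'})+\sigma^2\sum_{s\le t\wedge t'}\eta_s^2K(T_t+T_{t'}-2T_s)\Big].\tag{1}$$

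Both procedures construct estimates $\widehat G$ of $Z+S$ and $\widehat K$ of $K$. The forecast $\widehat L$ is (1) with $(S,K,\sigma^2)$ replaced by $(\widehat G,\widehat K,\widehat G(\tau_0))$. We use the grid $v_i=\delta(1+\delta)^i$ with $\delta=1/\log N$, and take $\widehat G$ constant on each cell $[v_i,v_{i+1})$.

### 4.1 Calibration from Samples

Split the data into three parts of size $n=\lfloor N/3\rfloor$. On each of the first two, run gradient flow from zero on half the empirical squared loss, giving $w^{(1)}(\cdot)$ and $w^{(2)}(\cdot)$. Hold out the third part, and at each grid point set

$$\widehat G(u)=\frac1n\sum_{(x,y)\text{ held out}}\big(y-\langle x,w^{(1)}(u/2)\rangle\big)\big(y-\langle x,w^{(2)}(u/2)\rangle\big).$$

Multiplying independent estimates removes their variance from the mean, as is standard for quadratic functionals (Bickel and Ritov, 1988). With $\widehat\lambda_j$ the eigenvalues of the sample covariance of the first part, set

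$$\widehat K(v)=\sum_{j\le N/\log N}\widehat\lambda_j^2e^{-\widehat\lambda_jv},\qquad U=1/\widehat\lambda_{\lfloor N/\tau_0\rfloor}.$$

### 4.2 Calibration from Merged Checkpoints

Here $\eta_t$, $T_t$ and $T=T_N$ refer to the calibration run. Put $w(u)=w_t$ for $T_t\le u<T_{t+1}$. The *cross-loss* of two checkpoints is

$$C(u,u')=\mathbb E_{x,y}\big[(y-\langle x,w(u)\rangle)(y-\langle x,w(u')\rangle)\big].$$

It equals twice the loss of their midpoint minus the mean of their two losses.

**Measuring cross-losses.** Let $w^\circ=\frac2T\int_{T/2}^Tw(u)\,du$ and $\widetilde w=w-w^\circ$. Let $A$ be a symmetric kernel on $[0,\tau]^2$, with $m_A=\iint A$. For each held-out sample, put $f=y-\langle x,w^\circ\rangle$, draw $u$ uniformly from $[0,\tau]$, and form

$$Y=m_Af^2-2f\Big\langle x,\iint A(u_1,u_2)\widetilde w(u_1)\,du_1du_2\Big\rangle+\tau\langle x,\widetilde w(u)\rangle\Big\langle x,\int A(u,u')\widetilde w(u')\,du'\Big\rangle.$$

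The average $\widehat Q_A$ of these values is unbiased for $\iint AC$ given the run, and takes four model evaluations per sample. We use the same draws for all kernels with the same $\tau$, so $\widehat Q_A$ is linear in $A$. Nonsymmetric kernels are symmetrized first.

**The forgetting kernel.** Let $\psi$ be the tent of height one on $[T/4,T/2]$. For a Lipschitz function $\phi$ on $\mathbb R$ supported in $[0,T/2]$, take $\tau=T$ and set

$$A_\phi(u,u')=2\psi(u)\phi'(u'-u)-\psi'(u)\phi(u'-u),$$

$$\widehat K[\phi]=\widehat Q_{A_\phi}/D,\qquad D=\sum_s\psi(T_s)\eta_s^2r_s^2 .$$

This estimates $\int\phi K$. It applies $\partial_u-\partial_{u'}$ to $C$ in weak form, which cancels the signal. The underlying identity is a fluctuation–dissipation relation for linear dynamics (Cugliandolo et al., 1994; see Yaida, 2019, for such relations in SGD).

On the cell $[v_i,v_{i+1})$, let $\widehat K(v)=\widehat K[\phi_i]$, where $\phi_i$ is the tent probability density on that cell. For $v<\delta$, use the first cell.

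**The noiseless curve.** For the same cell, take $I=[v_i/2,v_{i+1}/2]$, $A=\mathbf 1_{I\times I}/|I|^2$ and $\tau=v_{i+1}$. For independent uniform $u,u'\in I$, let $p_s$ be the density of $u+u'-2T_s$ restricted to the event $u\wedge u'\ge T_s$. Set

$$\widehat G=\widehat Q_A-\widehat K\Big[\sum_s\eta_s^2r_s^2p_s\Big].$$

This is the loss of a window average minus the noise that the run has put into it.

## 5 Discussion and Limitations

### 5.1 Limitations

**Theoretical limitations.** We determine the exponent, but not the behavior at $\beta=\beta^\star$, and we have not optimized the $o(1)$ terms. For $b<a+1/2$, Theorem 3 falls short of $\beta^\star$, and we do not know whether a single run must. That theorem also stores the checkpoints, and its schedule decays more slowly than is best for the run's own loss.

**Scope.** The results concern Gaussian linear regression at batch size one, and we report no experiments. Theorem 2 restricts recipes that are frozen after calibration and evaluated on a fresh stream. It does not restrict retuning as more data arrive.

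### 5.2 Conclusion

Tuning for horizon $M$ needs only a vanishing fraction of the final data, but it always needs at least $M^{2/3-o(1)}$ samples. The required exponent depends only on $b$, and hence only on the rate at which the envelope decays. When $a+1/2\le b\le2a$, merging the checkpoints of one anytime run attains this limit.

## A Proofs of Section 3

**Setup.** Unless stated otherwise, constants may depend on $a,b,\Gamma$. The notation $\widetilde O$ also hides powers of $\log N$. For random vectors, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Let $\nu=(b-1)/a$. Summing over dyadic blocks of indices gives

$$S(u)\asymp(1+u)^{-\nu},\qquad K(u)\asymp(1+u)^{1/a-2},\qquad k(u):=\sum_j\min(1,\lambda_ju)\asymp\min(u,u^{1/a}).$$

Since $\lambda_je^{-\lambda_ju}\le\min(\lambda_1,2/u)e^{-\lambda_ju/2}$, it follows that

$$|S'(u)|\lesssim\frac{S(u)}{1+u},\qquad|K'(u)|\lesssim\frac{K(u)}{1+u}.\tag{2}$$

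In particular, $S$ and $K$ vary by a factor $1+O(\delta)$ over each grid cell and over $[0,\delta]$.

Write $x_t=H^{1/2}z_t$, $e_t=H^{1/2}(w_t-w^\star)$, $\ell_t=\sigma^2+\|e_t\|^2$ and $\zeta_t=r_tz_t+e_{t-1}$. The $\zeta_t$ are martingale differences with conditional covariance $\ell_{t-1}I+e_{t-1}e_{t-1}^\top$. With $P_{s,t}(\lambda)=\prod_{s<i\le t}(1-\eta_i\lambda)$,

$$e_t=-P_{0,t}(H)\theta+\sum_{s\le t}\eta_sHP_{s,t}(H)\zeta_s.\tag{3}$$

**Helper lemmas.**

**Lemma 1.** If $c_0$ is small enough, stable steps give $\|\ell_t\|_2\le4\ell_0$ for all $t$. Moreover, deterministic operators $B_s$ satisfy $\|\sum_sB_s\zeta_s\|_4^2\le C\ell_0\sum_s\|B_s\|_{\rm HS}^2$, with $C$ absolute.

*Proof.* Conditionally on the past, Hölder's inequality and Gaussian moment bounds give $\mathbb E\|B\zeta_s\|^4\le C\ell_{s-1}^2\|B\|_{\rm HS}^4$. Burkholder's inequality gives $\|\sum_sd_s\|_4^2\le C\sum_s\|d_s\|_4^2$ for Hilbert-valued martingale differences. By telescoping,

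$$\sum_s\eta_s^2\lambda^2P_{s,t}(\lambda)^2\le\lambda\max_s\eta_s .$$

Hence (3) yields $\|\ell_t\|_2\le2\ell_0+Cc_0\max_{s<t}\|\ell_s\|_2$. Choose $Cc_0\le1/2$ and use induction. The second claim follows from the same two inequalities. ∎

**Lemma 2.** For any recipe, let $\rho=\sum_tq_tP_{0,t}$. Then

$$\mathcal E\ge\sum_j\Big[\theta_j^2\rho(\lambda_j)^2+\frac{\sigma^2}{M}(1-\rho(\lambda_j))^2\Big].$$

*Proof.* Average (3) with weights $q$. In coordinate $j$, the $M$ coefficients of the $\zeta_{s,j}$ sum to $1-\rho(\lambda_j)$ by telescoping. These variables are orthogonal and have variance at least $\sigma^2$. Apply Cauchy–Schwarz. ∎

**Lemma 3.** Uniformly over regular recipes, $\mathcal E=(1+o(1))\mathcal F$, and

$$\mathcal F\gtrsim T^{-\nu}+T^{1/a}/M\ge\max\big\{M^{1/b-1},\ T^{1/(2a)}M^{-(2b-1)/(2b)}\big\}.\tag{4}$$

*Proof.* Fix $t,t'$ in the support of $q$. By (3),

$$\mathbb E\langle e_t,e_{t'}\rangle=\sum_j\theta_j^2(P_{0,t}P_{0,t'})(\lambda_j)+\sum_{s\le t\wedge t'}\eta_s^2\sum_j\lambda_j^2(P_{s,t}P_{s,t'})(\lambda_j)\,\mathbb E\zeta_{s,j}^2.\tag{5}$$

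The quantity $-\lambda_j^{-1}\log P_{s,t}(\lambda_j)$ lies between $T_t-T_s$ and $T_t-T_s+\lambda_1\sum_{s<i\le t}\eta_i^2$. The last sum is $o(T_t-T_s)$. Indeed, it is at most $\varepsilon_N(T_t-T_s)$ if $T_s\ge\log T$. Otherwise there is an additional $O(\log T)$, while $T_t-T_s\ge T/3$. By (2), replacing the products by exponentials changes the spectral sums by a factor $1+o(1)$.

Next, $\sigma^2\le\mathbb E\zeta_{s,j}^2\le\sigma^2+2\mathbb E\|e_{s-1}\|^2\lesssim1$. If $T_s>2\log T$, splitting (3) at cumulative step size $\log T$ gives

$$\mathbb E\|e_{s-1}\|^2\lesssim S(\log T)+K(\log T)\log T+\varepsilon_N=o(1).$$

The steps with $T_s\le2\log T$ contribute $O(\varepsilon_N)K(T)\sum_{T_s\le T/2}\eta_s^2$ to both (5) and the bracket in (1). This is an $O(\varepsilon_N)$ fraction of that bracket. Summing against $q_tq_{t'}$ proves the first claim.

Finally, Cauchy–Schwarz gives $\sum_{s\le t\wedge t'}\eta_s^2\ge T^2/(4M)$. Hence $\mathcal F\ge S(2T)+\sigma^2K(2T)T^2/(4M)$. The last inequality in (4) takes geometric means, with weight $1/b$ or $1/(2b)$ on the first term. ∎

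**Lemma 4.** A stable cosine recipe satisfies

$$\mathcal E\le S(2T)+8\ell_0\sum_s\eta_s^2K(2(T-T_s)).\tag{6}$$

For $T\ge1$, the sum is $O(T^{1/a}/M)$. Consequently, for large $M$, $\operatorname{Env}(M)\asymp M^{1/b-1}$ and every optimal peak has $T\asymp M^{a/b}$.

*Proof.* Inequality (6) follows from (5) and Lemma 1. For $i=M-s$, we have $\eta_s\asymp(T/M)(i/M)^2$ and $1+T-T_s\gtrsim T(i/M)^3$. The sum is therefore

$$\lesssim T^{1/a}M^{-2}\sum_{i=1}^M(i/M)^{3/a-2}\lesssim T^{1/a}/M,$$

because $a<3$. Also $e^{-2\lambda T}\le\rho(\lambda)\le e^{-\lambda T}$ on the spectrum. Lemma 2 gives $\mathcal E\gtrsim T^{-\nu}+T^{1/a}/M$ for $T\ge1$, and $\mathcal E\gtrsim1$ for $T\le1$. Minimize over $T$. ∎

### A.1 Proofs of Theorem 1 and Corollary 1

**The spectrum.** Koltchinskii and Lounici (2017) show that the sample covariance of $n$ centered Gaussian vectors with covariance $\Sigma$ satisfies

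$$\mathbb E\|\widehat\Sigma-\Sigma\|\le C\big(\sqrt{\|\Sigma\|\operatorname{Tr}\Sigma/n}+\operatorname{Tr}\Sigma/n\big).$$

Let $J=\lfloor N/\log N\rfloor$, and apply this to $(H+\lambda_J)^{-1/2}x$, whose covariance has trace $O(J)$. On an event $\Omega$ of probability $1-o(1)$, determined by the inputs, both training parts satisfy

$$\pm(\widehat H-H)\preceq(\log N)^{-1/4}(H+\lambda_J).\tag{7}$$

By the min–max principle, $\widehat\lambda_j=(1+o(1))\lambda_j$ uniformly for $j\le J$. Thus $U\asymp(N/\tau_0)^a$ on $\Omega$. Since $\sum_{j>J}\lambda_j^2=o(K(2U))$, (2) gives $\widehat K=(1+o(1))K$ uniformly on $[0,2U]$.

**Gradient flow.** Fix a grid point $u$ with $\tau_0/2\le u\lesssim(N/\tau_0)^a$. Put $t=u/2$, $\mu=1/t$ and $k=k(t)$. For large $N$, (7) gives $H+\mu\preceq2(\widehat H+\mu)$. For either training part,

$$e:=H^{1/2}(w(t)-w^\star)=-e^{-tH}\theta+\Delta+\xi,$$

where $\Delta=H^{1/2}(e^{-tH}-e^{-t\widehat H})w^\star$ and $\xi$ is the contribution of the label noise.

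Given the inputs, $\xi$ is centered Gaussian. Since $(1-e^{-t\lambda})/\lambda\le2/(\lambda+\mu)$, on $\Omega$ we have

$$\operatorname{Cov}\xi\preceq\frac{4\sigma^2}{n}H^{1/2}(\widehat H+\mu)^{-1}H^{1/2}\preceq\frac{8\sigma^2}{n}H(H+\mu)^{-1}.\tag{8}$$

To bound $\Delta$, let $\mathcal C$ be the contour at distance $\mu$ from $[0,\infty)$. The resolvent identity gives

$$\|\Delta\|\le\frac1{2\pi}\int_{\mathcal C}|e^{-tz}|\,\big\|H^{1/2}(z-\widehat H)^{-1}(\widehat H-H)(z-H)^{-1}w^\star\big\|\,|dz|.$$

On $\mathcal C$, we have $(\lambda+\mu)/|z-\lambda|\le2+t|z|$ for all $\lambda\ge0$. Hence, on $\Omega$,

$$\|H^{1/2}(z-\widehat H)^{-1}(H+\mu)^{1/2}\|\le2(2+t|z|).$$

For fixed $v$, Gaussian fourth moments give $\mathbb E\|(H+\mu)^{-1/2}(\widehat H-H)v\|^2\le3k\|v\|_H^2/n$. Take $v=(z-H)^{-1}w^\star$, and use Minkowski's inequality with $\int_{\mathcal C}|e^{-tz}|(2+t|z|)^2\,t\,|dz|\lesssim1$. This yields

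$$\mathbb E\big[\|\Delta\|^2\mathbf 1_\Omega\big]\lesssim\frac kn\sum_j\frac{\theta_j^2}{(1+t\lambda_j)^2}\lesssim\frac{kS(u)+1}{n}.\tag{9}$$

For the last step, the sum is $O(k^{1-b})$ if $b<2a+1$, and $O(k^{-2a}\log k)$ otherwise. If $w^\star\notin\ell^2$, the first inequality extends from finitely supported $\theta$ by continuity.

**The noiseless curve.** Expand $\langle e^{(1)},e^{(2)}\rangle$. Its leading term is $S(u)$. By (8) and independence, the term $\langle\xi^{(1)},\xi^{(2)}\rangle$ has standard deviation $O(\sqrt k/n)$. Pairing a $\xi$ with a vector $v$ determined by the inputs gives standard deviation $O(\|v\|/\sqrt n)$. The other terms are bounded by (9) and Cauchy–Schwarz.

Given both training parts, $\widehat G(u)-Z$ has mean $\langle e^{(1)},e^{(2)}\rangle$ and standard deviation

$$\lesssim\big(\|e^{(1)}\|+\|e^{(2)}\|+\|e^{(1)}\|\|e^{(2)}\|\big)/\sqrt n .$$

Since $\mathbb E[\|e\|^2\mathbf 1_\Omega]\lesssim S(u)+k/n\lesssim1$, we obtain

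$$\mathbb E\big[|\widehat G(u)-Z-S(u)|\mathbf 1_\Omega\big]\lesssim S(u)\sqrt{\frac kn}+\sqrt{\frac{S(u)}n}+\frac{\sqrt k}n\lesssim S(u)\Big(\sqrt{\frac kn}+\frac1{\sqrt k}\Big)+\frac{\sqrt k}n.$$

The last parenthesis decays faster than every power of $1/\log N$. There are $O(\log^2N)$ grid points. Markov's inequality, a union bound and (2) therefore give, with probability $1-o(1)$,

$$|\widehat G(u)-Z-S(u)|\le o(S(u))+u^{1/(2a)}\log^3N/N\qquad\text{for all }u\in[\tau_0,2U].$$

**Conclusion.** In particular, $\widehat G(\tau_0)\to\sigma^2$. All coefficients in (1) are nonnegative, so (4) gives

$$|\widehat L-Z-\mathcal F|\le\Big(o(1)+O\big(M^{(2b-1)/(2b)}\log^3N/N\big)\Big)\mathcal F.$$

Lemma 3 completes the proof of Theorem 1.

For Corollary 1, Lemma 4 shows that an optimal cosine recipe has $T\asymp M^{a/b}$ and $p\asymp M^{a/b-1}$. Since $\beta<b$, it is among the candidates with probability $1-o(1)$, simultaneously for all $M$ in the range. Both claims now follow from accuracy, using $\operatorname{Env}(M)\lesssim\mathcal E(\pi)$ from (4). ∎

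### A.2 Proof of Theorem 2

In this subsection, constants do not depend on $\Gamma$. Put $R=(\Gamma/C)^{1/b}$ for a large constant $C$. We take $c$ small throughout, so $R$ is at most a small power of $N$.

We construct two priors whose laws for $N$ samples are $o(1)$ apart in total variation. We also partition the recipes into two sets. Each set loses a fixed power of $R$ on the instances of one prior, except for prior mass $o(1)$. Under at least one prior, the rule then selects a losing recipe with probability at least $1/2-o(1)$. This proves the theorem for large $\Gamma_0$.

Both constructions use the following Gaussian integral. Let $B,B'$ be symmetric, of finite rank and of norm less than one. Let $\Lambda_B$ be the likelihood ratio of $N$ samples from $\mathcal N(0,I+B)$ against $\mathcal N(0,I)$. Under the latter law,

$$\mathbb E[\Lambda_B\Lambda_{B'}]=\det(I-BB')^{-N/2}.\tag{10}$$

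**Hidden signal, for $\beta>2b/(2b-1)$.** Let $\lambda_j=j^{-a}$ and $k=\lceil M^{1/b}\rceil$. For $h\in\{1,R\}$, set

$$\theta_j=j^{-b/2}\ \ (j\le k),\qquad\theta_j=\pm\sqrt h\,j^{-b/2}\ \ (j>k),\qquad\sigma^2=1-\sum_{j>k}\theta_j^2,$$

with independent uniform signs. These instances belong to the class, and have $\ell_0=O(1)$ and $\sigma^2\to1$.

Subtract the known part $\sum_{j\le k}\theta_jz_j$ from $y$. The remainder has variance one, and its covariance with $z$ is the tail $\vartheta$ of $\theta$. Compare each mixture with the law under which this remainder is independent of $z$. By (10), the chi-square divergence is $\mathbb E(1-X)^{-N}-1$, where $X=\langle\vartheta,\vartheta'\rangle$ for two independent draws.

The variable $X$ is a Rademacher sum with $|X|\le1/2$ and variance $V\lesssim R^2k^{1-2b}=o(N^{-2})$. Hence

$$\mathbb E(1-X)^{-N}-1\le\mathbb E\big[2N|X|e^{2N|X|}\big]\le2N\sqrt{2V}\,e^{4N^2V}\to0.$$

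Both mixtures are therefore close to the same law in total variation.

Taking $T=(hM)^{a/b}$ in (6) gives $\operatorname{Env}(M)\lesssim h^{1/b}M^{1/b-1}$. Let $k'=R^{1/(2b)}k$, and apply Lemma 2 to the indices $k'<j\le2k'$.

- If $|\rho(\lambda_j)|\ge1/2$ for at least half of them, then $\mathcal E\gtrsim Rk'^{\,1-b}\gtrsim R^{(b-1)/(2b)}\operatorname{Env}(M)$ when $h=R$.
- Otherwise, $\mathcal E\gtrsim k'/M\gtrsim R^{1/(2b)}\operatorname{Env}(M)$ when $h=1$.

This is the required partition.

*Remark.* The partition exists for every $\beta>1$. For fixed $\Gamma$, the two families share $K$, and their $S$ and $\sigma^2$ differ by $o(N^{1/b-1})$. By Lemma 3, every regular recipe of horizon $N$ has the same excess risk on both, up to $1+o(1)$. Knowing a near-optimal configuration at $N$ is thus insufficient for tuning at $N^\beta$.

**Hidden spectrum, for $\beta>b$.** Write $\beta/b=1+3\kappa$, and let

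$$k=\lceil(M/\sqrt R)^{1/b}\rceil\ge N^{1+2\kappa},\qquad d=\lceil N^{1+\kappa}\rceil,\qquad J=\lceil Rk\rceil,\qquad x_0=(d/k)^a.$$

Start from $\sigma^2=1$, $\theta_j=j^{-b/2}$ and $\lambda_j=j^{-a}$, except that $\lambda_j=k^{-a}$ for $k<j\le2k$. Append $d+J$ features that are independent of these and carry no signal. Their covariance is a Haar-random rotation of

$$d^{-a}\operatorname{diag}(I_d,X_1,\dots,X_J),$$

where the $X_i$ are i.i.d. from $\mu_0$ or from $\mu_1$.

To define these laws, fix an integer $m$. Let $l_0,\dots,l_m$ be the Lagrange basis polynomials for the nodes $0,1/m,\dots,1$. Set

$$\mu_0\propto\sum_il_i(x_0)_+\,\delta_{i/m},\qquad\mu_1\propto\delta_{x_0}+\sum_il_i(x_0)_-\,\delta_{i/m}.$$

Interpolation is exact up to degree $m$, so the normalizing constants and the first $m$ moments agree. Also $l_0(x_0)=1-O(x_0)$, and $l_i(x_0)=O(x_0)$ for $i\ge1$.

The expected number of $X_i\ge1/m$ is $O(Jx_0)=O(dR(d/k)^{a-1})=o(d)$. So with probability $1-o(1)$ there are at most $d$ of them. On this event:

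- Under $\mu_0$, the instance lies in $\mathcal P(a,b,O(1))$.
- Under $\mu_1$, it is such an instance with between $J/2$ and $J$ further signal-free eigenvalues equal to $k^{-a}$.

In the second case, sorting multiplies each index by at most $O(R)$, so the instance lies in $\mathcal P(a,b,CR^b)$. Its trace remains $O(1)$.

*Indistinguishability.* The appended data matrix is invariant under right rotations. It therefore suffices to compare the laws of its Gram matrix,

$$d^{-a}\Big(W+\sum_{i\le J}X_ig_ig_i^\top\Big).$$

Here $W$ is an $N\times N$ Wishart matrix with $d$ degrees of freedom, and the $g_i$ are independent standard Gaussian vectors. Replace the $X_i$ one at a time. The total variation distance is at most $J$ times that between the two laws of $W+Xgg^\top$.

This last matrix is the Gram matrix of $N$ samples from $\mathcal N(0,I_{d+1}-(1-X)vv^\top)$, with $v$ uniform on the sphere. Let $\bar\Lambda_0,\bar\Lambda_1$ be the two mixture likelihood ratios, and put $D_i=\int(1-x)^i\,d(\mu_1-\mu_0)$. Write $(x)_i$ for the rising factorial. Expanding (10) and using $\mathbb E\langle v,v'\rangle^{2i}=(1/2)_i/((d+1)/2)_i$ gives

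$$\mathbb E(\bar\Lambda_1-\bar\Lambda_0)^2=\sum_{i>m}D_i^2\,\frac{(1/2)_i}{i!}\,t_i\le\sum_{i>m}t_i,\qquad t_i=\frac{(N/2)_i}{((d+1)/2)_i}.$$

The identity $(d+2i-1)t_i-(d+2i+1)t_{i+1}=(d-N-1)t_i$ shows that, for large $N$, the last sum is at most

$$2t_{m+1}\le2\big((N+2m)/d\big)^{m+1}.$$

To handle the atom at $X=0$, first multiply $1-X$ by a factor less than one. Then let the factor tend to one, using lower semicontinuity of total variation. The overall distance is $O(JN^{-\kappa(m+1)/2})$, which vanishes for a large fixed $m$.

*Separation.* Note that $k^{1-b}\asymp\sqrt R\,k/M$. Under $\mu_0$, Lemma 4 gives $\operatorname{Env}(M)\lesssim R^{1/(2b)}k/M$.

Under $\mu_1$, the further eigenvalues add at most $Jk^{-2a}$ to $K$. Taking $T=R^{-1/(2\nu+4)}k^a$ in (6) gives

$$\operatorname{Env}(M)\lesssim T^{-\nu}+\frac{T^{1/a}+Jk^{-2a}T^2}{M}\lesssim R^{1-1/(\nu+2)}\frac kM.$$

Now apply Lemma 2 at the eigenvalue $k^{-a}$. If $|\rho(k^{-a})|\ge1/2$, then $\mathcal E\gtrsim\sqrt R\,k/M$ under $\mu_0$. Otherwise, $\mathcal E\gtrsim Rk/M$ under $\mu_1$. Each case loses a fixed power of $R$. ∎

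### A.3 Proof of Theorem 3

We use the notation of Section 4.2. Constants may now depend on $\eta$ and $\gamma$. Put $\eta(u)=\eta_t$ on $[T_{t-1},T_t)$, and let

$$\omega=\frac\gamma{1-\gamma}\in(0,1),\qquad\bar\eta(\tau)=\frac1\tau\int_0^\tau\eta(u)\,du\asymp\tau^{-\omega}\quad(1\le\tau\le T).$$

The assumption on $\gamma$ gives $(b-1/2)/a<1+\omega<b/a$. The upper bound implies

$$S(\tau)\lesssim\bar\eta(\tau)k(\tau)/\tau\lesssim\bar\eta(\tau).\tag{11}$$

Both $\bar\eta(\tau)$ and $k(v)/v$ are nonincreasing.

**Lemma 5.** Let $1\le\tau\le T$ and $0<v\le\tau$. Let $A$ be deterministic, with $|A|\le1/(\tau v)$ and support in $\{u,u'\in[\tau/4,\tau]:|u-u'|\le v\}$. Define

$$\mathcal M_A=m_AZ+\iint A(u,u')\Big[S(u+u')+\sum_{T_s\le u\wedge u'}\eta_s^2r_s^2K(u+u'-2T_s)\Big]du\,du'.$$

Then, with $\bar\eta=\bar\eta(\tau)$,

$$\|\widehat Q_A-\mathcal M_A\|_2\lesssim\bar\eta\sqrt{\frac{k(v)}{\tau v}}+\frac{\bar\eta^2}v.$$

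*Proof.* We may assume that $A$ is symmetric. For $T_t\le u<T_{t+1}$, write $e(u)=e_t$ and

$$P_s(u)=\mathbf 1_{s\le t}P_{s,t}(\lambda),\qquad E_s(u)=\mathbf 1_{u\ge T_s}e^{-\lambda(u-T_s)}.$$

For $u\in[\tau/4,\tau]$, $\lambda\le\lambda_1$ and any interval $I$, we have

$$P_s\le2E_s,\qquad|P_s-E_s|\lesssim\bar\eta\lambda\sqrt{E_s},\tag{12}$$

$$\int_I\lambda E_s\le\min(1,\lambda|I|),\qquad\sum_{s\ge1}\eta_s^2\lambda E_s(u)\lesssim\bar\eta.\tag{13}$$

For (12), note that $-\lambda^2\int_{T_s}^u\eta\le\log(P_s/E_s)\le\lambda\eta(u)\le1/2$ when $u\ge T_s$. By monotonicity, both $\eta(u)$ and the mean of $\eta$ on $[T_s,u]$ are at most $4\bar\eta$. The sum in (13) is at most $2\int_0^u\eta(y)\lambda e^{-\lambda(u-y)}dy$, which is at most $8\bar\eta$ by Chebyshev's integral inequality. Replacing $\lambda$ by $\lambda/2$ gives (13) for $\sqrt{E_s}$ as well, up to constants.

For $s,s'\ge1$, define

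$$V_{00}=\iint AP_0P_0,\qquad V_{0s}=\eta_s\lambda\iint AP_0P_s,\qquad V_{ss'}=\eta_s\eta_{s'}\lambda^2\iint AP_sP_{s'},$$

where the two factors are evaluated at $u$ and $u'$. Applying these functions to $H$, (3) gives

$$\iint A\langle e(u),e(u')\rangle=\langle\theta,V_{00}\theta\rangle-2\sum_s\langle\theta,V_{0s}\zeta_s\rangle+\sum_{s,s'}\langle\zeta_s,V_{ss'}\zeta_{s'}\rangle.$$

*Signal terms.* By (12), the first term differs from $\iint A\,S(u+u')$ by $O(\bar\eta S(\tau)/\tau)$. Also $|V_{0s}|\lesssim\mathbf 1_{T_s\le\tau}\eta_se^{-\lambda\tau/4}/\tau$. The second term therefore has second moment $O(\bar\eta S(\tau)/\tau)$. By (11), both errors are within the claimed bound.

*Off-diagonal noise.* By (12) and (13),

$$|V_{ss'}|\lesssim\eta_s\eta_{s'}\frac{\min(1,\lambda v)}{\tau v},\qquad\sum_{s,s'}\eta_s\eta_{s'}|V_{ss'}|\lesssim\bar\eta^2.$$

Multiplying and summing over eigenvalues gives

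$$\sum_{s,s'}\|V_{ss'}\|_{\rm HS}^2\lesssim\bar\eta^2k(v)/(\tau v).\tag{14}$$

The terms $\langle\sum_{s<s'}V_{ss'}\zeta_s,\zeta_{s'}\rangle$ are martingale differences in $s'$. Their second moments are at most $2\|\ell_{s'-1}\|_2\,\|\sum_{s<s'}V_{ss'}\zeta_s\|_4^2$. Lemma 1 and (14) bound the total.

*Diagonal noise.* Let $X_s=\langle\zeta_s,V_{ss}\zeta_s\rangle-r_s^2\operatorname{Tr}V_{ss}$. Dropping indices,

$$X=r^2(\langle z,Vz\rangle-\operatorname{Tr}V)+2r\langle z,Ve\rangle+\langle e,Ve\rangle.$$

Hence $\|X_s\|_2\lesssim\|V_{ss}\|_{\rm HS}$, and (14) controls the sum of the conditionally centered $X_s$.

The conditional mean of $X_s$ is $\langle e_{s-1},V_{ss}e_{s-1}\rangle$. At $\lambda=\lambda_j$, (13) and Lemma 1 give

$$|V_{ss}|\lesssim\frac1{\tau v}\int_{\tau/4}^\tau\eta_s^2\lambda E_s,\qquad\|e_{s-1,j}\|_4^2\lesssim\theta_j^2E_0(T_s)+\sum_{1\le i<s}\eta_i^2\lambda^2E_i(T_s).$$

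Use $E_s(u)E_i(T_s)\le\sqrt{E_s(u)E_i(u)}$, and apply (13) to each sum. The conditional means then have total $L^2$ norm $O(\bar\eta(S(\tau)+\bar\eta)/v)=O(\bar\eta^2/v)$.

By (12) and (13), replacing $P_s$ with $E_s$ in $\sum_sr_s^2\operatorname{Tr}V_{ss}$ costs $O(\sum_j\bar\eta\lambda_j\cdot\bar\eta/v)=O(\bar\eta^2/v)$. The result is the last term of $\mathcal M_A$.

*Held-out noise.* Let $|p|\le1/v$ be supported on an interval of length at most $2v$ in $[\tau/4,\tau]$. Lemma 1, (11) and (13) give

$$\Big\|\int p(u)e(u)\,du\Big\|_4^2\lesssim S(\tau)+\bar\eta k(v)/v\lesssim\bar\eta k(v)/v.$$

This applies to $p=\tau A(u,\cdot)$ for each $u$, and hence to its average over $u$. Applied with $(T,T/2)$ in place of $(\tau,v)$, it gives the same bound for $H^{1/2}(w^\circ-w^\star)$, by monotonicity.

Each term of $Y-m_A\epsilon^2$ is a product of two factors. One is $\langle z,\cdot\rangle$ applied to one of these vectors, and the other is bounded in $L^4$. The held-out error is therefore $O(\sqrt{\bar\eta k(v)/(vN)})$. Finally, Cauchy–Schwarz gives $1/N\le\bar\eta(T)/T\le\bar\eta/\tau$. ∎

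**Cancelling the signal.** For $t,\lambda\ge0$, put $\Phi=\int\phi(v)e^{-\lambda v}dv$. Integration by parts gives

$$\iint_{u\ge t}A_\phi(u,u')e^{-\lambda(u+u'-2t)}du\,du'=\Phi\int_t^\infty(2\lambda\psi-\psi')(u)\,e^{-2\lambda(u-t)}du=\Phi\,\psi(t).$$

At $t=0$, this shows that the terms of $\mathcal M_{A_\phi}$ containing $Z$ and $S$ vanish. Since $u'\ge u$ on the support of $A_\phi$, taking $t=T_s$ gives exactly

$$\mathcal M_{A_\phi}=D\int\phi K.$$

**The forgetting kernel.** The variables $r_s^2/\ell_{s-1}$ are i.i.d. $\chi_1^2$, and $\ell_{s-1}\ge\sigma^2$. The weights $\psi(T_s)\eta_s^2$ have sum of order $T^{1-\omega}$, and each is an $O(1/N)$ fraction of that sum. By Chebyshev's inequality, $D\gtrsim T^{1-\omega}$ on an event $\Omega$ of probability $1-o(1)$.

Suppose that $\phi$ is supported in $[0,v]$ with $\delta\le v\le T/2$, and that $\operatorname{Lip}\phi=\widetilde O(v^{-2})$. Then $|A_\phi|\le4\operatorname{Lip}\phi$, so Lemma 5 with $\tau=T$ gives

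$$\Big\|\Big(\widehat K[\phi]-\int\phi K\Big)\mathbf 1_\Omega\Big\|_2\le v^{1/a-2}\,\widetilde O\Big(\sqrt{v^{1-1/a}/T}+T^{-\omega}v^{-1/a}\Big).\tag{15}$$

The right side is $K(v)\,\widetilde O(T^{-1/(2a)}+T^{-\omega})$. Apply this to the $O(\log^2N)$ tents $\phi_i$. Markov's inequality and (2) show that $\widehat K=(1+o(1))K$ uniformly on $[0,2U]$, in probability.

**The noiseless curve.** Fix a cell that meets $[\tau_0,2U]$, and let $\tau=v_{i+1}\le T/2$. For its window kernel $A$, (2) gives

$$\mathcal M_A=Z+(1+O(\delta))S(\tau)+\sum_s\eta_s^2r_s^2\int p_sK.$$

Lemma 5 with $v=\tau$ gives $\|\widehat Q_A-\mathcal M_A\|_2=\widetilde O(\tau^{1/(2a)-1-\omega})$.

Each $p_s$ is a deterministic tent supported in $[0,\tau]$, with slope $|I|^{-2}=\widetilde O(\tau^{-2})$. It vanishes unless $T_s\le\tau$. By (15), the error of $\widehat K[p_s]$ on $\Omega$ is $\widetilde O(\tau^{1/(2a)-2})$ in $L^2$. Also $\|r_s^2\|_2\lesssim1$ and $\sum_{T_s\le\tau}\eta_s^2\lesssim\tau^{1-\omega}$. By linearity and Cauchy–Schwarz, the subtracted term has $L^1$ error $\widetilde O(\tau^{1/(2a)-1-\omega})$ on $\Omega$.

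Relative to $S(\tau)$, both errors are

$$\widetilde O\big(\tau^{(b-1/2)/a-(1+\omega)}\big).$$

The exponent is negative and $\tau\ge\tau_0$, so this decays faster than every power of $1/\log N$. A union bound gives $\widehat G=Z+(1+o(1))S$ uniformly on $[\tau_0,2U]$, in probability.

Substituting both estimates into (1) and applying Lemma 3 proves accuracy. Since $U\asymp N^{1-\gamma}$, the proof of Corollary 1 applies whenever $\beta a/b<1-\gamma$. ∎
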